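\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\diag}{\operatorname{diag}}

\title{Extinction, Persistence and Adaptation in Spiking Neural Networks with Elephant Reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We classify the long-time behaviour of the replica mean-field dynamics of the Elephant-reinforced spiking network of Najman, Papageorgiou and da Silveira, who showed that its invariant measures are silent. Let $p$ be the memory parameter and $\gamma>0$ the leakage rate, and let the threshold coefficient be positive. Without external input, the firing rates converge for every initial law. All solutions converge to invariant measures if and only if $p\le3/4$, or $\gamma>1$, or $\gamma=1$ and $p<1$. The convergence is then exponential in total variation, at a rate that may depend on the initial law. When $p>3/4$ and $\gamma<1$, some solutions keep a positive firing rate forever, although no active invariant measure exists. Under sustained Poisson input, for $p<1$ and deterministic initial states, we determine the mean spike count up to constant factors, both in the finite network and in the mean field. For $1/4<p<3/4$ it is of order $t^{2p-1/2}(\log t)^{3-4p}$.
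\end{abstract}

\section{Introduction}

A neuron that has fired often is usually harder to excite. This adaptation \cite{BH} can outlast the membrane time constant by orders of magnitude, and in cortical cells it follows an approximate power law \cite{Poz}. In a recurrent network, each spike thus excites other cells and alters the future response of its sender. It is natural to ask which effect prevails in the long run.

Without adaptation, such questions have been studied extensively in the framework of Galves and L\"ocherbach \cite{GL}. For hard-threshold neurons on $\mathbb Z$, activity survives under weak leakage and dies out under strong leakage \cite{FGGL}. The long-time behaviour of related mean-field models is analysed in \cite{CTV,ACJL}. The replica mean-field (RMF) approach of Baccelli and Taillefumier \cite{BT} keeps the network geometry and replaces the inputs of a neuron by Poisson processes with self-consistent rates.

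The memory considered here is that of the Elephant random walk \cite{ST}. Its transition at $p=3/4$ is understood through urns and martingales \cite{BB,Bercu,CGS}. The walk is recurrent for $p\le3/4$ and transient for $p>3/4$ \cite{CP,Qin}. The tail of its return time to zero has order $n^{2p-3/2}$ for $0<p<3/4$, by Bertoin \cite{Bertoin}, and $(\log n)^{-1/2}$ for $p=3/4$, by Fang \cite{Fang}.

Papageorgiou \cite{Pap} introduced Elephant reinforcement into the synapses of a spiking network. Najman, Papageorgiou and da Silveira \cite{NPS} then placed it in the firing threshold. In their model a neuron can fire when its potential $V$ exceeds $\alpha S^+$, and $S$ makes one Elephant step at each of its spikes. They proved that the nonlinear RMF process is well posed and that its invariant measures are precisely those carried by $\{V=0\}$ \cite[Theorems 4.1 and 5.1]{NPS}. This does not say whether a solution approaches an invariant measure, because the state contains a spike counter through which mass can escape to infinity. We know of no later work on this question.

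Our main result, Theorem~\ref{thm:main}, extends their description of the stationary solutions to all solutions, for every $\alpha>0$ and with no moment assumption. The firing rates always converge, and there are three regimes. The law may converge exponentially fast to a silent invariant measure. The rates may vanish without being integrable in time. Or the rates may tend to a nonzero limit, which we identify. Corollary~\ref{cor:phase} gives the exact set of parameters for which only the first regime occurs, and it contains all $p\le3/4$, however weak the leakage. The third regime occurs for some initial law exactly when $p>3/4$ and $\gamma<1$. So the absence of active invariant measures does not force the network to fall silent. Near an initially active solution in the first regime, we also strengthen uniqueness to a Lipschitz estimate on the whole time axis (Theorem~\ref{thm:stability}).

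The main step is an input--output inequality (Proposition~\ref{prop:gain}). A neuron that receives about $A$ inputs is unlikely to fire at thresholds much above $\log A$, and its Elephant walk reaches such a height in $o(A)$ steps unless it tends to $-\infty$. Only neurons of this last kind can relay a fixed proportion of their input. The firing rates then obey, asymptotically, the epidemic equation of Lajmanovich and Yorke \cite{LY}, and we adapt the classical comparison arguments for that equation.

The same estimates apply to the finite network. For $p<3/4$, $\alpha>0$ and initial states in a fixed finite set, Theorem~\ref{thm:finite} bounds the tail of a neuron's total spike count uniformly in the network size. Finally, the simulations in \cite{NPS} suggest power-law adaptation under sustained input, and the asymptotic question is left open there. Theorem~\ref{thm:driven} settles it for the time-averaged firing rate, for all $p<1$ and the same class of initial states.

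\section{The reinforced neuron}

The state of a neuron is a point $X=(V,S,K)$ of
\[
E=\{(v,s,k)\in\mathbb N\times\mathbb Z\times\mathbb N^*:\ |s|\le k\},
\]
where $\mathbb N=\{0,1,\ldots\}$. An input raises $V$ by one. Leakage sets $V$ to zero at rate $\gamma$. Firing occurs at rate $\lambda(v,s,k)=\mathbf 1_{\{v>\alpha s^+\}}$ and leads to $(0,s\pm1,k+1)$ with probability
\[
q^\pm(s,k)=\frac12\pm\frac{\kappa s}{2k},\qquad \kappa=2p-1.
\]
Our standing assumptions are
\[
\alpha>0,\qquad\gamma>0,\qquad p\in[0,1].
\]
For $\alpha=0$ the memory has no effect on firing. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

\subsection{Graphical construction}

Given $X(0)$, let $(Z_k)_{k\ge K(0)}$ be the \emph{reinforcement chain}: $Z_{K(0)}=S(0)$, and $Z_{k+1}=Z_k\pm1$ with probability $q^\pm(Z_k,k)$. Independently, take a Poisson process of \emph{leaks} of rate $\gamma$ and a Poisson process of \emph{attempts} of rate one. A \emph{tick} is a leak or an attempt. The neuron fires at an attempt if $V>\alpha S^+$. If $F(t)$ is its number of firings up to time $t$, then
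\[
K(t)=K(0)+F(t),\qquad S(t)=Z_{K(t)}.
\]

In every system below, the inputs are selected, in a non-anticipating way, among the points of a \emph{dominating} Poisson process. This process has a constant rate $\bar a$ and is independent of $X(0)$, of $Z$ and of the ticks. Call an input \emph{$\ell$-long} if at least $\ell$ further dominating points occur before the next leak. Let $J(t)$ count the inputs in $[0,t]$ for which the next tick is an attempt. For integers $h\ge1$, set
\[
\tau_h=\inf\{k\ge K(0):Z_k\ge h\},\qquad \chi=\frac{\bar a}{\bar a+\gamma}<1.
\]

\begin{proposition}\label{prop:path}
\begin{enumerate}
\item[(a)] Given the past up to an input, that input is $\ell$-long with probability $\chi^\ell$.
\item[(b)] If no input in $[0,t]$ is $\ell$-long and $\alpha h\ge V(0)+\ell$, then $K(t)\le\tau_h$.
\item[(c)] $F(t)\le1+J(t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is the strong Markov property of the Poisson processes. In (b), a subinterval of $[0,t]$ without leaks contains at most $\ell$ inputs. Hence $V\le V(0)+\ell\le\alpha h$ on $[0,t]$, and no firing can take place from a state with $S\ge h$.

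For (c), take a firing other than the first. There has been an input since the previous firing; consider the last one. No leak lies between this input and the firing, so the state is constant and above threshold in between. Thus no attempt lies in between either, and the input is counted by $J$. Different firings give different inputs.
\end{proof}

\subsection{Estimates for the reinforcement chain}

We use the usual Elephant martingale \cite{Bercu,CGS}. Let $g_2=1$, $g_{k+1}=(1+\kappa/k)g_k$, and
\[
M_k=\frac{Z_k}{g_k},\qquad w_n=\sum_{k=2}^n g_k^{-2},\qquad d_n=g_n\sqrt{w_n}.
\]
Then $g_k\asymp k^\kappa$. For $p<3/4$ we have $w_n\asymp n^{3-4p}$ and $d_n\asymp\sqrt n$. For $p=3/4$ we have $w_n\asymp\log n$ and $d_n\asymp\sqrt{n\log n}$. For $p>3/4$ we have $w_\infty-w_n\asymp n^{3-4p}$.

Transience in part (a) below is known for the usual Elephant walk \cite{CP,Qin}, and the dependence on $n$ in (b) and (c) is that found in \cite{Bertoin,Fang}. We give proofs because we need the dependence on the barrier, as well as starting points of either parity.

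\begin{proposition}\label{prop:chain}
Start the chain from a deterministic point $Z_{k_0}=s$, with $|s|\le k_0$.
\begin{enumerate}
\item[(a)] Let $p>3/4$. Then $Z_k/g_k$ converges almost surely to a nonzero limit. If $p<1$, both signs have positive probability. If $s<0$ and $k_0\ge3$, then
\[
\PP(Z_k<0\text{ for all }k\ge k_0)\ge1-Ck_0/s^2,
\]
where $C$ depends only on $p$.
\item[(b)] Let $p\le3/4$. For all large $h$ and all $n\ge h^2$,
\[
\PP(\tau_h>n)\le C\,(w_{h^2}/w_n)^{1/2}.
\]
\item[(c)] Let $p\le3/4$. There is $D>0$ such that, for all large $m$ and all $n\ge m$,
\[
\PP\Bigl(\max_{k\le m}Z_k\le Dd_m,\ Z_k<0\text{ for }m\le k\le n\Bigr)\ge c\,(w_m/w_n)^{1/2}.
\]
\end{enumerate}
In (b) and (c), the constants depend only on $p$, $s$ and $k_0$.
\end{proposition}

\begin{proof}
Let $(\cF_k)$ be the filtration of the chain. From time $k_0\vee3$ on, $M$ is a martingale with
\begin{equation}\label{eq:incr}
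|M_{k+1}-M_k|\le\frac2{g_{k+1}},\qquad
\EE[(M_{k+1}-M_k)^2\mid\cF_k]=\frac{1-\kappa^2Z_k^2/k^2}{g_{k+1}^2}.
\end{equation}
Iterating $\EE[Z_{k+1}^2\mid\cF_k]=(1+2\kappa/k)Z_k^2+1$ gives $\EE[Z_n^2\mid\cF_m]\ge c\sum_{j=m+1}^n(n/j)^{2\kappa}$ for $n>m\ge k_0\vee3$. Together with Burkholder's inequality, this yields
\begin{equation}\label{eq:moments}
\EE[M_n^2\mid\cF_m]\ge c(w_n-w_m),\qquad
\EE[(M_n-M_m)^4\mid\cF_m]\le C(w_n-w_m)^2 .
\end{equation}

\medskip\noindent\textbf{Step 1: Proof of (a).}
Here $M$ converges almost surely and in $L^4$. By \eqref{eq:moments},
\[
\EE[M_\infty^2\mid\cF_m]\ge\max\{M_m^2,c(w_\infty-w_m)\},\qquad
\EE[M_\infty^4\mid\cF_m]\le C\bigl(M_m^4+(w_\infty-w_m)^2\bigr).
\]
The Cauchy--Schwarz inequality gives $\PP(M_\infty\ne0\mid\cF_m)\ge c$. By L\'evy's zero--one law, $M_\infty\ne0$ almost surely.

If $s<0$ and $k_0\ge3$, Kolmogorov's maximal inequality bounds the probability of reaching zero by $g_{k_0}^2(w_\infty-w_{k_0})/s^2\le Ck_0/s^2$. If $p<1$, then from any starting point the first $j$ steps are all negative with positive probability. Since $(k_0+j)/(s-j)^2\to0$, we get $\PP(M_\infty<0)>0$. The other sign is symmetric.

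\medskip\noindent\textbf{Step 2: A barrier estimate.}
This step is a standard optional-stopping argument. Condition on $\cF_m$. Let $n>m$ and $x\ge M_m$, and let $\delta$ bound the absolute increments of $M$ between $m$ and $n$. Put
\[
L=\sqrt{w_n-w_m},\qquad U_k=x+\delta-M_k,\qquad T=\inf\{k\ge m:M_k>x\text{ or }U_k\ge L\}.
\]
If $\kappa^2Z_k^2/k^2\le1/2$ whenever $m\le k<T\wedge n$, then
\begin{equation}\label{eq:barrier}
\PP\Bigl(\max_{m\le k\le n}M_k\le x\Bigm|\cF_m\Bigr)\le\frac{5(x+\delta-M_m)}{\sqrt{w_n-w_m}}.
\end{equation}
Indeed, we may assume $U_m<L$. Then $\delta<L$ and $0\le U_{T\wedge n}\le2L$. Optional stopping gives $\PP(U_{T\wedge n}\ge L\mid\cF_m)\le U_m/L$, and \eqref{eq:incr} gives
\[
\tfrac12L^2\,\PP(T>n\mid\cF_m)\le\EE[U_{T\wedge n}^2\mid\cF_m]\le2LU_m.
\]
The event in \eqref{eq:barrier} implies $T>n$ or $U_{T\wedge n}\ge L$, which proves the estimate.

\medskip\noindent\textbf{Step 3: Proof of (b).}
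Note that $h/g_{h^2}+\EE|M_{h^2}|\le C\sqrt{w_{h^2}}$. Suppose first that $0\le\kappa\le1/2$, so that $g$ is nondecreasing. We may assume $w_n\ge2w_{h^2}$. On $\{\tau_h>h^2\}$, apply \eqref{eq:barrier} with $m=h^2$, $x=h/g_m$ and $\delta=2/g_m$. Taking expectations gives (b).

Suppose now that $\kappa<0$, so that $g$ decreases. Set $m_j=2^jh^2$ and
\[
\pi_j=\PP(\tau_h>m_j),\qquad
u_j=\EE\bigl[h/g_{m_j}-M_{m_j};\ \tau_h>m_j\bigr],\qquad
\bar u_j=u_j+2\pi_jh/g_{m_{j+1}}.
\]
The process $h/g_k-M_k$ vanishes at $\tau_h$, so optional stopping gives $u_{j+1}\le\bar u_j$. On $\{\tau_h>m_j\}$, apply \eqref{eq:barrier} with $m=m_j$, $n=m_{j+1}$, $x=h/g_n$ and $\delta=2/g_n$. Its hypothesis holds for large $h$, because $|Z_k|\le g_m(x+L)\le C\sqrt m$ for $m\le k<T\wedge n$. We obtain
\[
\pi_{j+1}\le C\bar u_j/\sqrt{w_{m_j}},\qquad\text{and hence}\qquad
\bar u_{j+1}\le(1+C2^{-j/2})\,\bar u_j .
\]
Thus $\bar u_j\le C\bar u_0\le C\sqrt{w_{h^2}}$. This proves (b) for $n=m_j$, and monotonicity in $n$ gives the general case.

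\medskip\noindent\textbf{Step 4: Proof of (c).}
By \eqref{eq:moments} and H\"older's inequality, $\EE|M_m|\ge c\sqrt{w_m}$ for large $m$. Since $\EE M_m$ is constant and $w_m\to\infty$, the same holds for $\EE M_m^-$. The Paley--Zygmund inequality gives $\PP(M_m\le-c\sqrt{w_m})\ge c$. Doob's inequality on dyadic blocks gives $\EE\max_{k\le m}Z_k^2\le Cd_m^2$. So, for $D$ large,
\begin{equation}\label{eq:start}
\PP\Bigl(M_m\le-c\sqrt{w_m},\ \max_{k\le m}Z_k\le Dd_m\Bigr)\ge c/2.
\end{equation}

Condition on $\cF_m$, with $M_m<0$. Let now $L=2\sqrt{w_n}$ and
\[
T=n\wedge\inf\{k\ge m:M_k=0\text{ or }M_k\le-L\}.
\]
The chain cannot change sign without visiting zero, and the increments of $M$ up to time $n$ are at most $L$ in absolute value. Optional stopping therefore gives $\PP(M_T<0\mid\cF_m)\ge\min\{1,|M_m|/(2L)\}$. If $M_T<0$, then $T=n$ or $M_T\le-L$. In the second case, by Kolmogorov's inequality, $M$ stays negative until time $n$ with conditional probability at least $1-w_n/L^2=3/4$. Combining this with \eqref{eq:start} proves (c).
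\end{proof}

\section{The reinforced finite network}

Place $N\ge3$ neurons on a ring, with indices taken modulo $N$. Each firing of neuron $i$ is an input for neurons $i-1$ and $i+1$. The attempts of the two neighbours form a dominating process, so $\bar a=2$. We first show that diffusive memory limits the activity of this network at every leakage rate.

\begin{theorem}\label{thm:finite}
Let $p<3/4$ and $\alpha,\gamma>0$. Suppose that the initial states are deterministic and belong to a finite set $E_0\subset E$. There is $C=C(p,\alpha,\gamma,E_0)$ such that, for all $N\ge3$, all $i$ and all $m\ge2$,
\[
\PP\bigl(F_i(\infty)\ge m\bigr)\le C\Bigl(\frac{(\log m)^2}{m}\Bigr)^{3/2-2p}.
\]
\end{theorem}

\begin{proof}
Let $\theta=3/2-2p\in(0,3/2]$. For a large integer $n$, choose integers $\ell,h\asymp n$ with $\chi^\ell\le2^{-3n}$ and $\alpha h\ge\ell+\max_{E_0}v$. Call a neuron \emph{$n$-bad} if one of its first $2^{n+3}$ inputs is $\ell$-long, or if its chain has $\tau_h>2^n$. By Propositions~\ref{prop:path}(a) and~\ref{prop:chain}(b), this has probability at most $C(n^22^{-n})^\theta$.

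Suppose that $F_i(t)\ge2^{n_0}$ for some $t$, with $n_0$ large. Choose $j$ to maximize $2^{-\operatorname{dist}(i,j)}F_j(t)$, and define $n$ by $2^n\le F_j(t)<2^{n+1}$. Maximality gives $n\ge n_0+\operatorname{dist}(i,j)$ and $F_{j\pm1}(t)\le2F_j(t)$. So neuron $j$ has received at most $2^{n+3}$ inputs by time $t$, while $K_j(t)>2^n$. By Proposition~\ref{prop:path}(b), it is $n$-bad. A union bound gives
\[
\PP\bigl(F_i(\infty)\ge2^{n_0}\bigr)\le C\sum_{n\ge n_0}\bigl(2(n-n_0)+1\bigr)(n^22^{-n})^\theta\le C(n_0^22^{-n_0})^\theta .
\]
Take $n_0=\lfloor\log_2m\rfloor$, and enlarge $C$ to cover small $m$.
\end{proof}

\section{The nonlinear RMF process}

Let $W$ be the adjacency matrix of the ring, so that $(Wx)_i=x_{i-1}+x_{i+1}$. In the RMF process, the inputs of the neuron of type $i$ form an independent Poisson process with intensity
\[
a_i(t)=(W\beta(t))_i,\qquad\text{where}\qquad\beta_i(t)=\PP\bigl(V_i(t)>\alpha S_i^+(t)\bigr).
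\]
We obtain these inputs by thinning a Poisson process of rate $\bar a=2$. By \cite[Theorem 4.1]{NPS}, for every $\bmu_0\in\mathcal P(E)^N$ this process exists for all times and is unique in law, and its laws $\bmu(t)=(\mu_i(t))_i$ satisfy the forward equation for every bounded test function. As the rates are bounded, $\beta$ is continuous and the probability of any subset of $E$ is continuously differentiable in time.

Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $|\cdot|$ for the $\ell^1$ norm and $\|\bmu-\boldsymbol\nu\|=\sum_id_{\mathrm{TV}}(\mu_i,\nu_i)$. For a nonnegative vector $e$, let
\[
r(e)=\text{the spectral radius of }\diag(e)W.
\]
This is continuous and nondecreasing in $e$, and $2\min_ie_i\le r(e)\le2\max_ie_i$.

Two vectors can be computed from the initial law and the reinforcement chains $Z^i$ alone:
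\[
\rho_i=\PP\bigl(Z^i_k\to-\infty\bigr),\qquad
\sigma_i=\PP\bigl(\alpha Z_k^i<1\text{ for all }k\ge K_i(0)\bigr).
\]
By Proposition~\ref{prop:chain}(b), $\rho=0$ when $p\le3/4$.

\subsection{An input--output inequality}

Let $B_i(t)=\int_0^t\beta_i(u)\,du=\EE F_i(t)$. The mean number of inputs of type $i$ up to time $t$ is $(WB(t))_i$.

\begin{proposition}\label{prop:gain}
For every initial law and every $\varepsilon>0$, there is $C_\varepsilon<\infty$ such that, for all $i$ and all $t\ge0$,
\[
\boxed{B_i(t)\le\Bigl(\frac{\rho_i}{1+\gamma}+\varepsilon\Bigr)(WB(t))_i+C_\varepsilon.}
\]
Consequently, $r(\rho)<1+\gamma$ implies $\int_0^\infty|\beta(t)|\,dt<\infty$.
\end{proposition}

\begin{proof}
Write $A=(WB(t))_i$ and drop the index $i$. The variable $J=J(t)$ is independent of $(X(0),Z)$ and has mean $A/(1+\gamma)$. It is bounded by a Poisson variable of mean $A$, so $\|1+J\|_{L^2}\le2+A$. Since $B(t)\le1+A$ by Proposition~\ref{prop:path}(c), we need only consider large $A$.

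Put $h=\lceil(\log A)^2\rceil$ and $\ell=\lfloor\alpha h/2\rfloor$, and define
\[
G=\{V(0)\le\alpha h/2,\ \text{no input in $[0,t]$ is $\ell$-long}\},\qquad
H=\{\tau_h>K(0)+\varepsilon A/2\}.
\]
By Proposition~\ref{prop:path}(a),
\[
\PP(G^c)\le\PP(V(0)>\alpha h/2)+A\chi^\ell,
\]
and the right-hand side tends to zero as $A\to\infty$. On $G\setminus H$, Proposition~\ref{prop:path}(b) gives $F(t)\le\varepsilon A/2$. Elsewhere we use $F(t)\le1+J$. As $H$ is independent of $J$,
\[
B(t)\le\frac{\varepsilon A}2+\Bigl(1+\frac A{1+\gamma}\Bigr)\PP(H)+(2+A)\,\PP(G^c)^{1/2}.
\]

It remains to check that $\limsup_{A\to\infty}\PP(H)\le\rho$. If $p\le3/4$, then $w_{h^2}/w_{\lfloor\varepsilon A/2\rfloor}\to0$. Proposition~\ref{prop:chain}(b) gives $\PP(H\mid X(0))\to0$, and dominated convergence applies. If $p>3/4$, then outside $\{Z_k\to-\infty\}$ the chain almost surely grows like a positive multiple of $k^\kappa$, so $H$ fails for all large $A$. This proves the inequality.

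If $r(\rho)<1+\gamma$, the nonnegative matrix $Q=\diag(\rho/(1+\gamma)+\varepsilon)W$ has spectral radius less than one for small $\varepsilon$. Iterating $B(t)\le QB(t)+C_\varepsilon$ bounds $B(t)$ uniformly in $t$.
\end{proof}

\subsection{Equations for the excitable fraction}

Call a neuron \emph{excitable} if $\alpha S^+<1$, so that a single input brings it above threshold. Define
\begin{align*}
e_i(t)&=\PP\bigl(\alpha S_i^+(t)<1\bigr),&
x_i(t)&=\PP\bigl(\alpha S_i^+(t)<1,\ V_i(t)\ge1\bigr),\\
y_i(t)&=\PP\bigl(V_i(t)\ge1\bigr),&
z_i(t)&=\PP\bigl(V_i(t)>\alpha S_i^+(t)\ge1\bigr).
\end{align*}
Then $\beta=x+z$. We call the initial law \emph{active} if $\beta(0)\ne0$. For an inactive initial law, pure leakage solves the equation. In that case $\beta\equiv0$, and $\bmu(t)$ is within $Ne^{-\gamma t}$ of a family carried by $\{V=0\}$. Such a family is called \emph{silent}, and it is clearly invariant.

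\begin{proposition}\label{prop:equations}
For every $i$,
\begin{align}
x_i'&=a_i(e_i-x_i)-(1+\gamma)x_i,\label{eq:x}\\
y_i'&\le a_i-\gamma y_i,\qquad z_i'\le a_iy_i-(1+\gamma)z_i,\qquad e_i'\le z_i,\label{eq:yze}\\
-(1+\gamma)\beta_i\le\beta_i'&\le(e_i+y_i)a_i-(1+\gamma)\beta_i.\label{eq:beta}
\end{align}
If the initial law is active, then $\beta_i(t)>0$ for all $i$ and all $t>0$, and $x_i(t)>0$ whenever $t>0$ and $e_i(t)>0$.
\end{proposition}

\begin{proof}
Apply the forward equation to the indicators of the sets involved. The sets defining $x_i$, $z_i$ and $\beta_i$ are left at rate $1+\gamma$ and are entered only through an input. For $x_i$, that input must find an excitable neuron with $V=0$. For $z_i$, it must find $V\ge1$. The set $\{V\ge1\}$ is entered only through an input and is left at rate at least $\gamma$. A neuron becomes excitable only by firing from a non-excitable state. This gives \eqref{eq:x}--\eqref{eq:beta}.

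If $\beta_j(0)>0$, then $\beta_j$ stays positive by \eqref{eq:beta}. If $\beta_j>0$ on $(0,\infty)$, a neighbour $i$ has positive probability of seeing no tick and more than $\alpha S_i^+(0)$ inputs in $[0,t]$. So positivity spreads around the ring. The last assertion follows from $x_i'\ge a_ie_i-(3+\gamma)x_i$.
\end{proof}

For a fixed $e\in[0,1]^N$, the equilibria of \eqref{eq:x} with $a=Wx$ are the fixed points of
\[
\Psi_e(x)_i=\frac{e_i\,(Wx)_i}{1+\gamma+(Wx)_i}.
\]
This map is monotone on $[0,1]^N$. By Tarski's theorem it has a largest fixed point $b(e)$, and $x\le\Psi_e(x)$ implies $x\le b(e)$. As in \cite{LY},
\begin{equation}\label{eq:threshold}
b(e)\ne0\quad\Longleftrightarrow\quad r(e)>1+\gamma.
\end{equation}
Indeed, if $r(e)>1+\gamma$, a small nonnegative Perron eigenvector $x$ of $\diag(e)W$ satisfies $x\le\Psi_e(x)$. Conversely, a nonzero fixed point $b$ satisfies $\diag(e)Wb\ge(1+\gamma+c)b$, where $c=\min\{(Wb)_i:b_i>0\}>0$.

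\section{Convergence to invariant measures and persistent activity}

\subsection{Classification of the solutions}

\begin{theorem}\label{thm:main}
Let $N\ge3$, $\alpha,\gamma>0$ and $p\in[0,1]$, and let $\bmu_0\in\mathcal P(E)^N$ be any active initial law. Then $e^\infty=\lim_{t\to\infty}e(t)$ exists, and
\[
\boxed{\lim_{t\to\infty}\beta(t)=b(e^\infty).}
\]
With $r_\infty=r(e^\infty)$, the solution is in one of the following regimes.
\begin{enumerate}
\item[(i)] \textbf{Extinction:} $r_\infty<1+\gamma$. Then $t^{-1}\log|\beta(t)|\to r_\infty-1-\gamma$, and there is a silent invariant family $\boldsymbol\pi$ such that
\[
\|\bmu(t)-\boldsymbol\pi\|\le C_\delta\exp(-\delta t)\qquad\text{for every }\delta<\min\{\gamma,1+\gamma-r_\infty\}.
\]
\item[(ii)] \textbf{Criticality:} $r_\infty=1+\gamma$. Then $\beta(t)\to0$ and $\int_0^\infty|\beta(t)|\,dt=\infty$.
\item[(iii)] \textbf{Persistence:} $r_\infty>1+\gamma$. Then $b(e^\infty)\ne0$. If $p<1$, or if all $\rho_i$ are positive, then $e^\infty=\rho$ and $\beta_i(t)\to b_i(\rho)>0$ for every $i$.
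\end{enumerate}
In (ii) and (iii), some counter $K_i(t)$ tends to infinity with positive probability, so $\bmu(t)$ has no weak limit point in $\mathcal P(E)^N$ as $t\to\infty$. Finally,
\[
\boxed{r(\rho)<1+\gamma\ \Longrightarrow\ \text{extinction},\qquad
r(\sigma)>1+\gamma\ \Longrightarrow\ \text{persistence}.}
\]
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: The excitable fractions converge.}
If $p\le3/4$, then $\rho=0$, and by Proposition~\ref{prop:gain} every neuron fires finitely often. If $p>3/4$, then $Z_k^i\to\pm\infty$. In both cases,
\begin{equation}\label{eq:fate}
\text{almost surely, $S_i(t)$ is eventually constant or tends to $+\infty$ or to $-\infty$.}
\end{equation}
Hence $e_i(t)$ converges to the probability $e_i^\infty$ that neuron $i$ is excitable at all large times.

\medskip\noindent\textbf{Step 2: $z(t)\to0$.}
Fix $h$. If a neuron is above threshold at time $t$, then with probability $1/(1+\gamma)$ it fires at the next tick. Therefore
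\begin{multline*}
\PP\bigl(V_i(t)>\alpha S_i^+(t),\ 1/\alpha\le S_i(t)\le h\bigr)\\
\le(1+\gamma)\,\PP\bigl(\text{$i$ fires after time $t$ from a state with }1/\alpha\le S_i\le h\bigr),
\end{multline*}
which tends to zero by \eqref{eq:fate}. Once a leak has occurred, $V_i(t)$ is at most the number of dominating points since the last leak. So $\PP(V_i(t)>\alpha h)\le\exp(-\gamma t)+\chi^{\alpha h}$. Hence $\limsup z_i(t)\le\chi^{\alpha h}$, and we let $h\to\infty$.

\medskip\noindent\textbf{Step 3: The firing rates converge.}
Write $b=b(e^\infty)$ and $\bar x_i=\limsup x_i(t)$. By \eqref{eq:x} and Step 2, for every $\varepsilon>0$ and all large $t$,
\[
x_i'\le\bigl((W\bar x)_i+\varepsilon\bigr)(e_i^\infty+\varepsilon-x_i)-(1+\gamma)x_i .
\]
It follows that $\bar x\le\Psi_{e^\infty}(\bar x)$, and so $\bar x\le b$.

Suppose $b\ne0$, and let $m(t)=\min\{x_i(t)/b_i:b_i>0\}$. This function is Lipschitz. It is positive for large $t$ by Proposition~\ref{prop:equations}, since $b_i>0$ forces $e_i^\infty>0$. At a minimizing index $i$, use $a_i\ge m(Wb)_i$ and $(1+\gamma)b_i=(Wb)_i(e_i^\infty-b_i)$ in \eqref{eq:x}. This gives
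\[
x_i'\ge m\,(Wb)_i\bigl[e_i(t)-e_i^\infty+(1-m)b_i\bigr],
\]
where $(Wb)_i>0$. Thus, for each $\varepsilon>0$, there is $c>0$ such that $m'\ge cm$ at almost every large time at which $m\le1-\varepsilon$. Hence $\liminf m\ge1$. We conclude that $x(t)\to b$, and so $\beta(t)\to b$. By \eqref{eq:threshold}, the limit is nonzero exactly when $r_\infty>1+\gamma$.

\medskip\noindent\textbf{Step 4: Extinction.}
We first prove a lower bound, valid whenever $0<r_\infty\le1+\gamma$. Split $\{i:e_i^\infty>0\}$ into its connected components in the ring. The other rows of $\diag(e^\infty)W$ vanish, so $r_\infty$ is the largest spectral radius of the blocks indexed by these components. Let $\Gamma$ be the union of the components that attain it. By the Perron--Frobenius theorem there is a vector $u$, positive on $\Gamma$ and zero elsewhere, with
\begin{equation}\label{eq:perron}
u^{\mathsf T}\diag(e^\infty)W\ge r_\infty u^{\mathsf T}.
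\end{equation}
The function $Y(t)=u\cdot x(t)$ is positive for large $t$. By \eqref{eq:x},
\begin{equation}\label{eq:Y}
Y'\ge\sum_{i\in\Gamma}u_i\bigl(e_i(t)-x_i\bigr)(Wx)_i-(1+\gamma)Y .
\end{equation}
Since $x\to0$, \eqref{eq:perron} yields
\begin{equation}\label{eq:Ylow}
Y'\ge\bigl(r_\infty-1-\gamma-o(1)\bigr)Y .
\end{equation}
Note also that, whenever $r_\infty\le1+\gamma$, we have $a\to0$, and hence $y\to0$ by \eqref{eq:yze}.

Now let $r_\infty<1+\gamma$. By \eqref{eq:beta}, for every $\varepsilon>0$ and all large $t$,
\[
\beta'\le\diag(e^\infty+\varepsilon)W\beta-(1+\gamma)\beta .
\]
The matrix on the right has nonnegative off-diagonal entries, so we may compare with the corresponding linear equation. Letting $\varepsilon\to0$ gives $\limsup t^{-1}\log|\beta(t)|\le r_\infty-1-\gamma$. The matching lower bound follows from \eqref{eq:Ylow} if $r_\infty>0$, and from \eqref{eq:beta} if $r_\infty=0$.

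In particular, every neuron fires finitely often. Let $\pi_i$ be the law of $(0,S_i(\infty),K_i(\infty))$. The state $X_i(t)$ differs from this limit only if $V_i(t)\ge1$ or if the neuron fires after time $t$. Thus
\[
d_{\mathrm{TV}}(\mu_i(t),\pi_i)\le y_i(t)+\int_t^\infty\beta_i(s)\,ds .
\]
Together with $y_i'\le a_i-\gamma y_i$, this proves (i).

\medskip\noindent\textbf{Step 5: Criticality.}
Let $r_\infty=1+\gamma$. We show that $\int^\infty Y=\infty$. Take $T$ large. By \eqref{eq:Ylow}, for every $\varepsilon>0$ we have $Y(s)\le C_\varepsilon\exp(\varepsilon(t-s))Y(t)$ for $T\le s\le t$. Hence, for every $c>0$ and $j\in\{1,2\}$,
\begin{equation}\label{eq:slow}
\exp(-c(t-T))+\int_T^t\exp(-c(t-s))\,Y(s)^j\,ds\le C_c\,Y(t)^j,\qquad t\ge T.
\end{equation}

Set $\tilde\beta_i=z_i$ for $i\in\Gamma$ and $\tilde\beta_i=\beta_i$ otherwise, so that $0\le\beta-\tilde\beta\le CY$. Let $\tilde e$ be $e^\infty$ with its coordinates in $\Gamma$ replaced by zero. By the choice of $\Gamma$, there is $\varepsilon>0$ with $r(\tilde e+\varepsilon)<1+\gamma$. For $T$ large enough, \eqref{eq:yze} and \eqref{eq:beta} give
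\[
\tilde\beta'\le\diag(\tilde e+\varepsilon)W\tilde\beta-(1+\gamma)\tilde\beta+CY,\qquad t\ge T.
\]
The linear part generates a nonnegative, exponentially decaying semigroup. Variation of constants and \eqref{eq:slow} therefore give $|\beta|\le CY$. Applying \eqref{eq:slow} to the first two inequalities of \eqref{eq:yze}, we get in turn
\[
|y|\le CY,\qquad|z|\le CY^2 .
\]

Suppose that $\int^\infty Y<\infty$, and set $R(t)=\int_t^\infty Y^2$. Since $e_i'\le z_i$, we have $e_i(t)\ge e_i^\infty-CR(t)$. Now \eqref{eq:perron} and \eqref{eq:Y} give
\[
Y'\ge-C(R+Y)Y.
\]
Integrating from $t$ to infinity, and using that $R$ is nonincreasing and $Y\to0$, we obtain $Y(t)\le CR(t)$. Consequently,
\[
\sup_{s\ge t}Y(s)\le CR(t)\le C\,\sup_{s\ge t}Y(s)\int_t^\infty Y(s)\,ds .
\]
For large $t$ this contradicts $Y>0$. So $\int^\infty Y=\infty$, which proves (ii).

\medskip\noindent\textbf{Step 6: Escape of mass and the two criteria.}
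In regimes (ii) and (iii), Steps 5 and 3 provide an index $i$ with $e_i^\infty>0$ and $\int_0^\infty\beta_i=\infty$. By Proposition~\ref{prop:path}(c), $\int_0^\infty a_i=\infty$, so this neuron almost surely receives infinitely many inputs. Infinitely many ticks are then directly preceded by an input. The types of the ticks are i.i.d.\ and independent of the tick and input times, so infinitely many of these ticks are attempts. An excitable neuron fires at each such attempt. Hence $\PP(K_i(t)\to\infty)\ge e_i^\infty>0$, and $\mu_i(t)$ is not tight along any sequence $t\to\infty$.

If $r(\rho)<1+\gamma$, Proposition~\ref{prop:gain} excludes (ii) and (iii). In particular, these regimes require $p>3/4$. Since $e(t)\ge\sigma$ for all $t$, the condition $r(\sigma)>1+\gamma$ implies (iii).

\medskip\noindent\textbf{Step 7: Identification of the persistent limit.}
Assume (iii) and that all $\rho_i$ are positive. By Proposition~\ref{prop:chain}(a), the latter is automatic if $p<1$. Take $j$ with $b_j>0$ and a neighbour $i$ of $j$, so that $\lim a_i(t)>0$. By the Borel--Cantelli lemma, almost surely, for every $\ell$ there are infinitely many intervals $[n,n+1)$ in which neuron $i$ sees $\ell$ inputs, then an attempt, and no other tick. So its threshold cannot be eventually constant with no further firing. It therefore fires infinitely often, and $e_i^\infty=\rho_i>0$. The fixed-point equation gives $b_i>0$. Repeating the argument around the ring completes the proof.
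\end{proof}

\subsection{The phase diagram}

The two criteria in Theorem~\ref{thm:main} determine exactly when every solution converges.

\begin{corollary}\label{cor:phase}
Fix $N\ge3$ and $\alpha,\gamma>0$. Every RMF solution converges weakly to an invariant family if and only if
\[
\boxed{p\le\tfrac34,\qquad\text{or}\qquad\gamma>1,\qquad\text{or}\qquad\gamma=1\text{ and }p<1.}
\]
In that case, each solution converges exponentially fast in total variation. A solution with $\lim\beta(t)\ne0$ exists if and only if $p>3/4$ and $\gamma<1$.
\end{corollary}

\begin{proof}
In the three listed cases we have, respectively, $r(\rho)=0$, $r(\rho)\le2$ and $r(\rho)<2$. The last bound uses $\rho_i<1$, from Proposition~\ref{prop:chain}. Thus $r(\rho)<1+\gamma$, and every active initial law leads to extinction. Inactive laws were treated before Proposition~\ref{prop:equations}.

If $p>3/4$ and $\gamma<1$, start every neuron from $(1,-k,k)$. By Proposition~\ref{prop:chain}(a), $r(\sigma)\ge2(1-C/k)>1+\gamma$ for large $k$, and the solution is persistent. The only remaining case is $p=\gamma=1$. Starting from $(1,-1,1)$, we then have $e\equiv1$, so the solution is critical; in fact $\beta_i(t)=1/(1+2t)$. Finally, persistence requires $p>3/4$ and $1+\gamma<r_\infty\le2$.
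\end{proof}

\begin{corollary}\label{cor:initial}
\begin{enumerate}
\item[(a)] If $S_i(0)\ge0$ almost surely for all $i$, the solution converges exponentially fast to a silent family, for all $p\in[0,1]$ and $\alpha,\gamma>0$.
\item[(b)] Fix $p$, $\gamma$ and a non-silent initial law. If $r(\rho)<1+\gamma$, the solution converges to a silent family for every $\alpha>0$. If $r(\rho)>1+\gamma$, it is persistent for all sufficiently small $\alpha>0$.
\item[(c)] If all types have the same initial law and the solution is persistent, then
\[
\lim_{t\to\infty}\beta_i(t)=\rho_i-\frac{1+\gamma}2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), the chain must visit zero before it can tend to $-\infty$, and from zero its law is symmetric. Hence $\rho_i\le1/2$ and $r(\rho)\le1$. In (b), $\rho$ does not depend on $\alpha$, the law is active for small $\alpha$, and $\sigma_i$ increases to $\PP(\sup_kZ_k^i<\infty)\ge\rho_i$ as $\alpha\downarrow0$. In (c), persistence forces the common value of the $\rho_i$ to be positive, so the limit is $b(\rho)$. By maximality, $b(\rho)$ is invariant under rotations. Its common value $b>0$ solves $b=2\rho_ib/(1+\gamma+2b)$.
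\end{proof}

Part (a) covers the initial state $(1,1,1)$ used in the undriven simulations of \cite{NPS}. Part (b) shows that, for each non-silent initial law, the threshold $r(\rho)=1+\gamma$ cannot be improved uniformly in $\alpha$.

\subsection{Stability uniformly in time}

The contraction estimate of \cite[Theorem 2.2]{NPS} concerns the finite network with strong leakage, truncated potentials and a prescribed reinforcement history. The following estimate concerns the full RMF process. When $p\le3/4$, it applies to every active initial law and every $\gamma>0$.

\begin{theorem}\label{thm:stability}
Let $\bmu_0$ be an active initial law in the extinction regime. There is $C<\infty$, depending on $\bmu_0$ and on the parameters, such that the RMF process $\widehat X$ with any initial law $\widehat\bmu_0$ can be coupled with $X$ so that
\[
\sum_{i=1}^N\PP\bigl(X_i(t)\ne\widehat X_i(t)\text{ for some }t\ge0\bigr)\le C\,\|\bmu_0-\widehat\bmu_0\|.
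\]
\end{theorem}

\begin{proof}
Put $d=\|\bmu_0-\widehat\bmu_0\|$. Couple the initial states maximally. Use the same ticks, and the same chain when the initial states agree. As in the proof of \cite[Theorem 4.1]{NPS}, let common inputs arrive at rate $a_i\wedge\widehat a_i$ and unmatched inputs at rate $|a_i-\widehat a_i|$. The two paths coincide until a \emph{discrepancy}, meaning different initial states or an unmatched input. We have
\begin{equation}\label{eq:discrepancy}
|\beta_i(t)-\widehat\beta_i(t)|\le\PP(\text{discrepancy for $i$ by time }t)
\le d+\sum_{j=i\pm1}\int_0^t|\beta_j-\widehat\beta_j|.
\end{equation}
By Gronwall's inequality, the right-hand side is at most $C_Td$ for $t\le T$.

Fix a small $\varepsilon\in(0,1)$. Choose $T$ so that $y_i(T)\le\varepsilon$, $\int_T^\infty a_i\le\varepsilon$ and $e_i(T)\le e_i^\infty+\varepsilon$ for all $i$. Let $\Delta_i(t)=\int_T^t|\beta_i-\widehat\beta_i|$, and consider a time $t\ge T$ with $|\Delta(t)|\le\varepsilon$. Let $I$ and $I'$ be the numbers of common and unmatched inputs of type $i$ in $(T,t]$. They are independent Poisson variables, independent of the past, with $\EE I\le\varepsilon$ and $\omega:=\EE I'\le(W\Delta(t))_i\le\varepsilon$. Moreover,
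\[
\Delta_i(t)\le\EE\,\Xi,\qquad\text{where}\qquad
\Xi=\int_T^t\bigl|\lambda(X_i(s))-\lambda(\widehat X_i(s))\bigr|\,ds .
\]
No neuron is above threshold just after a tick. So the conditional mean of $\Xi$, given the past up to $T$ and all inputs, is at most $1+I+I'$. A discrepancy by time $T$ therefore contributes at most $3C_Td$ to $\EE\,\Xi$. Without such a discrepancy there are three cases.
\begin{enumerate}
\item If $I'=0$, then $\Xi=0$.
\item If $I'=1$, $I=0$ and $V_i(T)=0$, the conditional mean of $\Xi$ is at most $1/(1+\gamma)$ when the neuron is excitable at time $T$, and zero otherwise. This contributes at most $\omega(e_i^\infty+\varepsilon)/(1+\gamma)$.
\item Otherwise $I'\ge1$, and one of $V_i(T)\ge1$, $I\ge1$, $I'\ge2$ holds. The expectation of $1+I+I'$ on this event is at most $8\varepsilon\omega$.
\end{enumerate}
Hence
\[
\Delta(t)\le3C_Td+\diag\Bigl(\frac{e^\infty}{1+\gamma}+9\varepsilon\Bigr)W\Delta(t).
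\]
Since $r_\infty<1+\gamma$, we may choose $\varepsilon$ so that this matrix has spectral radius less than one. Then $|\Delta(t)|\le C'd$, with $C'$ independent of $t$ and $\widehat\bmu_0$. If $C'd<\varepsilon$, continuity extends this bound to all $t\ge T$, and \eqref{eq:discrepancy} concludes the proof. If $C'd\ge\varepsilon$, the assertion holds with $C=NC'/\varepsilon$.
\end{proof}

\section{Firing-rate adaptation under sustained input}

We now give each neuron an additional independent Poisson input of rate $\eta>0$, as in the numerical study of \cite{NPS}. In the RMF process this means $a=\eta+W\beta$; the fixed-point construction is unchanged. In both the finite network and the RMF process, the dominating rate is $\bar a=2+\eta$.

\begin{theorem}\label{thm:driven}
Let $\alpha,\gamma,\eta>0$ and $p<1$. Suppose that the initial states are deterministic and belong to a finite set $E_0\subset E$. Both in the finite network and in the RMF process, for all large $t$,
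\[
\boxed{
\EE F_i(t)\asymp
\begin{cases}
(\log t)^2,&0\le p<1/4,\\
(\log t)^3,&p=1/4,\\
t^{2p-1/2}(\log t)^{3-4p},&1/4<p<3/4,\\
t\,\sqrt{\log\log t/\log t},&p=3/4,\\
t,&3/4<p<1.
\end{cases}}
\]
The constants depend only on $p,\alpha,\gamma,\eta$ and $E_0$, and not on $N$.
\end{theorem}

\begin{proof}
Drop the index $i$, and let $f(t)$ be the right-hand side. Suppose that $m=m(t)$ satisfies $m\asymp(\log t)^2$ if $p<3/4$, or $\log m\asymp\log\log t$ if $p=3/4$. Then, for each fixed $c>0$,
\begin{equation}\label{eq:sum}
\sum_{m\le n\le ct}(w_m/w_n)^{1/2}\asymp f(t),
\end{equation}
because the summand has order $(m/n)^{3/2-2p}$ in the first case and $\sqrt{\log m/\log n}$ in the second.

\medskip\noindent\textbf{Step 1: Upper bound.}
Let $\Pi$ be the number of attempts in $[0,t]$. It is Poisson with mean $t$, and $F(t)\le\Pi$. This suffices for $p>3/4$.

For $p\le3/4$, choose integers $\ell,h\asymp\log t$ with $\bar at\chi^\ell\le t^{-2}$ and $\alpha h\ge V(0)+\ell$. By Proposition~\ref{prop:path}, $F(t)\le\tau_h\wedge\Pi$ outside an event of probability at most $t^{-2}$. Since $\Pi$ is independent of the chain, the inequalities of Jensen and Cauchy--Schwarz give
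\[
\EE F(t)\le\EE[\tau_h\wedge t]+2\le h^2+2+\sum_{h^2\le n\le t}\PP(\tau_h>n).
\]
By Proposition~\ref{prop:chain}(b) and \eqref{eq:sum}, this is at most $Cf(t)$.

\medskip\noindent\textbf{Step 2: Time between firings.}
Condition on the chain. Start at time zero or just after a firing, with $S=s$, and put $\ell=\lfloor\alpha s^+\rfloor+1$. Merge the external inputs and the ticks into one Poisson process, and group its points into blocks of $\ell+1$. If a block consists of $\ell$ external inputs followed by an attempt, the neuron has fired by the end of that block, whatever its other inputs. The blocks have this form independently, each with probability $\eta^\ell/(\eta+\gamma+1)^{\ell+1}$. By Wald's identity, the mean time to the next firing is at most $C_1\exp(C_1s^+)$, where $C_1=C_1(\alpha,\gamma,\eta)$.

\medskip\noindent\textbf{Step 3: Lower bound.}
Let $p\le3/4$, and let $m$ be the largest integer with $C_1Dd_m\le\frac12\log t$. Then $d_m\asymp\log t$, so \eqref{eq:sum} applies. Let $m\le n\le t/(4C_1)$. On the event in Proposition~\ref{prop:chain}(c), the conditional mean time for $K$ to reach $n$ is at most $C_1m\sqrt t+C_1n$. This is at most $t/2$ for large $t$. By Markov's inequality,
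\[
\PP(K(t)\ge n)\ge c\,(w_m/w_n)^{1/2}.
\]
Since $\EE F(t)=\sum_{n>K(0)}\PP(K(t)\ge n)$, the lower bound follows from \eqref{eq:sum}.

If $3/4<p<1$, Proposition~\ref{prop:chain}(a) gives $h$ with $\PP(\sup_kZ_k\le h)>0$. On this event the conditional mean times between firings are bounded, and the same argument gives $\EE F(t)\ge ct$.
\end{proof}

For $1/4<p<3/4$, the time-averaged firing rate $\EE F_i(t)/t$ thus decays like $t^{-(3/2-2p)}$, up to a power of $\log t$. The exponent does not depend on $\alpha$, $\gamma$ or $\eta$. At $p=0.6$ it equals $0.3$, and the fit in \cite{NPS} gave $0.3149$, although a fit on $t\le300$ cannot resolve the logarithmic factor. The other two values simulated there behave differently. At $p=0.75$ the time-averaged rate decays more slowly than any power, and at $p=0.9$ it stays bounded away from zero.

\section{Discussion}

The long-time behaviour of the RMF network is governed by the neurons whose reinforcement tends to $-\infty$. For $p\le3/4$ there are none, and undriven activity dies out exponentially fast at any leakage rate. For $p>3/4$ they can form a permanently excitable population, which may sustain itself when $\gamma<1$. The firing rates then settle at a nonzero limit while the counters diverge. This is why the persistent regime is invisible to the invariant measures.

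Three questions are not settled here. When $r(\sigma)\le1+\gamma\le r(\rho)$, Theorem~\ref{thm:main} still applies, but it determines the regime through $e^\infty$ and not by a closed formula in the initial law. Theorem~\ref{thm:driven} concerns cumulative spike counts and does not give pointwise asymptotics for the driven firing rate. Finally, Theorem~\ref{thm:finite} does not cover $p=3/4$, and we do not claim that its tail exponent is optimal.

\end{document}
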